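# Minimal Witnesses of Infeasibility in Network Flows: A Simpler Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A witness of infeasibility in a flow network is a set of nodes whose net supply is greater than the capacity leaving it. Aggarwal, Hao and Orlin proved that an inclusion-minimal witness of an infeasible network with $n$ nodes and $m=\Omega(n)$ arcs can be found deterministically in $O(nm\log(n^2/m))$ time. We give a simpler proof, valid for arbitrary real supplies and nonnegative capacities. We run the preflow push method with no designated sink and no dormant nodes, under one restriction: a node that is alone on its level is not relabeled. This restriction both bounds the labels and produces the cuts that are needed. The only result used without proof is the standard time bound for dynamic trees. We also include a short proof that finding a witness of minimum cardinality is NP-hard.

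**Keywords:** network flows, infeasibility, preflow push algorithm

## 1 Introduction

When a model has no feasible solution, its user needs an explanation small enough to inspect. For network flow models, such an explanation can be given by a set of nodes. Let $G=(N,A)$ be a directed network with $n$ nodes and $m$ arcs, real supplies $b(i)$ summing to zero, and real capacities $u_{ij}\ge 0$. Define the *violation* of $X\subseteq N$ by

$$v(X)=b(X)-u(X,N-X),$$

where $b(X)$ is the total supply in $X$ and $u(X,N-X)$ is the total capacity of the arcs leaving $X$. We call $X$ a *witness* if $v(X)>0$. By Gale's theorem [6], the networks that have a witness are exactly the infeasible ones. A witness is *minimal* if it contains no other witness, and *minimum* if it has the fewest nodes.

As usual, we assume that $G$ has no loops or parallel arcs and that $n=O(m)$. An infinite capacity may be replaced by $\sum_i|b(i)|$ without changing the witnesses. Arithmetic operations and comparisons have unit cost, and logarithms in time bounds are taken to be at least 1.

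Aggarwal, Hao and Orlin [2] showed that the minimum witness problem is NP-hard. Their main theorem is that a minimal witness of an infeasible network can be found in $O(nm\log(n^2/m))$ time. (A journal version with Ahuja appeared as [1]; our comparisons refer to [2].) Their proof adapts the minimum cut algorithm of Hao and Orlin [9]. It transforms the network to one with a single source and sink, divides the nodes into an awake set and a stack of dormant sets, and resets the labels on the sink side after each test. Much of the analysis consists of carrying invariants through these changes. We prove the same theorem without any of these devices.

Several of our ingredients come from earlier work. The scheme of testing one node at a time is that of [2]. Pushes, labels, current arcs and dynamic trees of limited size are due to Goldberg and Tarjan [8]. Testing a node of least label, saturating its outgoing arcs afterwards, and treating a lone node on a level as evidence of a cut all come from [9]. The last of these builds on the gap heuristic of Derigs and Meier [4]. The closest presentation we know is Williamson's account of the Hao–Orlin algorithm [12, Chapter 3]. It replaces dormant sets by "cut levels," while retaining a sink and a threshold above which nodes are not processed.

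Our observation is that neither a sink nor a threshold is needed. Flow may be pushed anywhere among the undecided nodes, and the test node can be chosen after the pushing has stopped. We also prove the dynamic tree bound in full, by a potential with three weights, where [2] refers the reader to the analysis in [8].

Two later results concern related problems. Joormann, Orlin and Pfetsch [10] obtain an irreducible infeasible subsystem of the flow constraints from one maximum flow. That notion corresponds to a connectivity condition on a violated cut and does not require the witness to be minimal. Fleischmann, Li, Saranurak and Wang [5] find a directed global minimum cut in almost-linear time, by a randomized algorithm for polynomially bounded integer capacities. We use neither result.

Section 2 treats NP-hardness and is independent of the rest. Section 3 outlines the minimal witness algorithm, Section 4 describes its preflow push subroutine, and Section 5 combines the two. Section 6 proves correctness and the time bounds, ending with the main result, Theorem 4. Section 7 concludes.

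## 2 NP-hardness of Finding a Minimum Witness

The reduction in [2] passes through the clique problem on regular graphs. That step can be avoided by using a network of the kind Goldberg [7] used for dense subgraphs.

**Theorem 1** *It is NP-complete to decide whether a network with integer data has a witness with at most $k$ nodes, even when the capacities are symmetric. The same holds for exactly $k$ nodes.*

**Proof:** Both problems are clearly in NP. Let $(V,E)$ and $k\ge2$ be an instance of the clique problem. Give each edge capacity $k$ in both directions. Join a new node $z$ to every node of $V$, with capacity $k(k-1)-1$ in both directions. Put $b(i)=k\deg(i)$ for $i\in V$, where degrees are taken in $(V,E)$, and put $b(z)=-b(V)$.

A set containing $z$ has nonpositive supply and is not a witness. If $X\subseteq V$ is nonempty and induces a subgraph of average degree $a$, then

$$v(X)=k|X|\left(a-(k-1)+\tfrac1k\right).$$

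A $k$-clique has $a=k-1$, so it is a witness. Any other nonempty set of at most $k$ nodes has $a\le k-1-2/k$, so it is not. □

## 3 Outline of the Minimal Witness Algorithm

We keep two disjoint sets of nodes, the *selected* nodes $S$ and the *free* nodes $F$. All other nodes have been discarded. Initially $S=\emptyset$ and $F=N$. While $F$ is nonempty, we take one of the following steps.

**Discard.** Find a proper subset $H$ of $F$ such that $S\cup H$ is a witness, and replace $F$ by $H$.

**Select.** Find $t\in F$ such that no set $X$ with $S\subseteq X\subseteq (S\cup F)-\{t\}$ is a witness, and move $t$ from $F$ to $S$.

**Lemma 1** *If $G$ has a witness, this process takes at most $n$ steps, and $S$ is a minimal witness when $F$ becomes empty.*

**Proof:** Each step shrinks $F$. Each step also preserves the following statement, which is true initially: $S\cup F$ contains a witness, and every witness inside $S\cup F$ includes $S$. When $F=\emptyset$, this says that $S$ is a minimal witness. □

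## 4 The Preflow Push Procedure

By adding arcs of capacity zero, we may assume that the reverse of every arc is present. We maintain *residual capacities* $r_{ij}$ and *excesses* $e(i)$, starting from $r=u$ and $e=b$. Excesses may be negative. To *send* $\delta$ units on $(i,j)$, where $0\le\delta\le r_{ij}$, we subtract $\delta$ from $r_{ij}$ and $e(i)$ and add it to $r_{ji}$ and $e(j)$. The arc is *saturated* if $\delta=r_{ij}$. Sending flow changes $e(X)$ and $r(X,N-X)$ by the same amount, so at all times

$$v(X)=e(X)-r(X,N-X)\qquad\text{for all }X\subseteq N. \tag{1}$$

An arc is *residual* if $r_{ij}>0$, and a set is *closed* if no residual arc leaves it. By (1), $v(X)\le e(X)$, with equality when $X$ is closed.

Every node has an integer *label* $d(i)$, initially 0. *Level* $\ell$ is the set of free nodes with label $\ell$. A residual arc $(i,j)$ is *admissible* if both ends are free and $d(i)=d(j)+1$. A free node is *active* if it has positive excess and either has an admissible outgoing arc or shares its level with another node. The procedure in Figure 1 runs until no node is active.

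```
Procedure Settle;
begin
  while some node is active do
  begin
    let i be an active node of highest label;
    if an admissible arc leaves i then                        {push}
      choose a nonempty path P of admissible arcs starting at i, and
      send min{e(i), least residual capacity on P} units along P
    else d(i) := d(i) + 1;                                    {relabel}
  end;
end;
```

Figure 1: The procedure *Settle*

The path $P$ may always be taken to be a single arc. Longer paths are used only in Theorem 4. Note that a node is relabeled only if it shares its level.

We shall maintain three properties, all of which hold initially.

**(P1)** $d(i)\le d(j)+1$ for every residual arc $(i,j)$ with both ends free.

**(P2)** $e(i)\ge0$ for every free node $i$ with $d(i)>0$.

**(P3)** The sets $S$ and $S\cup F$ are closed.

**Lemma 2** *Pushes and relabels preserve (P1)–(P3).*

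**Proof:** Any residual arc created by a push joins two free nodes and leads up one level. The only excess that a push lowers is $e(i)$, which stays nonnegative. Just before a relabel of $i$, we have $e(i)>0$. Since no admissible arc leaves $i$, we also have $d(i)\le d(j)$ for every residual arc $(i,j)$ with $j$ free. Hence $d(i)$ may be increased by one. □

## 5 Computing a Minimal Witness

When *Settle* stops, every free node with positive excess is alone on its level and has no admissible outgoing arc. This is enough to carry out a step of Section 3. Figure 2 gives the whole algorithm.

```
Algorithm Witness;
begin
  r := u;  e := b;  d := 0;  S := ∅;  F := N;
  while F ≠ ∅ do
  begin
    Settle;
    let t be a free node of least label;
    ℓ := min{d(i) : i ∈ F − {t}, e(i) > 0};      {ℓ = ∞ if there is no such i}
    H := {j ∈ F : d(j) ≥ ℓ};
    if e(S ∪ H) > 0 then F := H
    else move t from F to S, and then saturate every arc from t to F;
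  end;
  return S;
end;
```

Figure 2: The algorithm *Witness*

**Lemma 3** *Suppose that (P1)–(P3) hold and that no node is active. Let $t$ and $H$ be as in Figure 2. Then $t\notin H$, the set $S\cup H$ is closed, and*

$$v(X)\le e(S\cup H)=v(S\cup H)\qquad\text{whenever } S\subseteq X\subseteq (S\cup F)-\{t\}.$$

**Proof:** The first two claims are immediate if $H=\emptyset$. Otherwise, level $\ell$ contains a node $i\ne t$ with positive excess. Since $i$ is not active, it is alone on that level. Therefore $\ell>d(t)\ge0$ and $t\notin H$. By (P1), a residual arc from $H$ to $F-H$ would go from level $\ell$ to level $\ell-1$. It would thus be an admissible arc leaving $i$, and there is no such arc. Together with (P3), this shows that $S\cup H$ is closed.

In either case, the excesses are nonnegative on $H$ by (P2), and nonpositive on $F-H-\{t\}$ by the choice of $\ell$. Hence $v(X)\le e(X)\le e(S\cup H)=v(S\cup H)$. □

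## 6 Correctness, Time Bounds and Implementation

We establish the following facts in turn.

1. Each iteration of *Witness* is a Discard step or a Select step.
2. Labels stay below $n$.
3. There are $O(nm)$ saturating pushes.
4. The computation splits into $O(n^2)$ phases, in each of which a node starts at most one nonsaturating push.
5. The running time is $O(n^2\sqrt m)$ with single-arc pushes, and $O(nm\log(n^2/m))$ with dynamic trees.

Facts 2–4 also show that every call of *Settle* terminates.

**Theorem 2** *If $G$ has a witness, the algorithm Witness returns a minimal witness after at most $n$ iterations.*

**Proof:** Suppose that (P1)–(P3) hold when an iteration begins. By Lemma 2 they hold after *Settle*, so Lemma 3 applies.

If $e(S\cup H)>0$, then $S\cup H$ is a witness and $H\ne F$, so the iteration is a Discard step. The three properties persist because $S\cup H$ is closed.

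If $e(S\cup H)\le0$, then Lemma 3 shows that the iteration is a Select step. Saturating the arcs from $t$ to $F$ makes the new $S$ closed and keeps $S\cup F$ closed. It changes no arc between free nodes and lowers the excess of no free node. Again the three properties persist.

The result now follows by induction and Lemma 1. □

**Lemma 4** *Every label is at most $n-1$. Hence there are fewer than $n^2$ relabels.*

**Proof:** Let each node keep its label when it leaves $F$. A label rises from $\ell$ to $\ell+1$ only when another node stays at $\ell$. So the labels of the $n$ nodes always form a set $\{0,1,\dots,q\}$, and $q\le n-1$. □

Call a push *saturating* if it saturates at least one arc, and *nonsaturating* otherwise.

**Lemma 5** *An arc can become admissible only when its tail is relabeled. Hence there are $O(nm)$ saturating pushes.*

**Proof:** Consider an arc $(i,j)$. The set $F$ never grows. The value $r_{ij}$ increases only when flow is sent on $(j,i)$, and then either $d(j)=d(i)+1$ or $j$ is no longer free. If $(i,j)$ is a residual arc between free nodes and $j$ is relabeled, then (P1) gives $d(i)\le d(j)$ afterwards. This proves the first claim. It follows that pushes saturate $(i,j)$ at most once for each value of $d(i)$. □

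To find admissible arcs, each node keeps a pointer to a *current arc* in its list of outgoing arcs. The pointer advances past inadmissible arcs and returns to the start of the list when the node is relabeled. By Lemma 5 it misses no admissible arc, and by Lemma 4 there are $O(nm)$ advances in total.

To find active nodes, we keep the size of each level and a doubly linked list of its nodes with positive excess. These are rebuilt in $O(n)$ time for each call of *Settle*. A level contains an active node exactly when its list is nonempty and the first node on the list is active.

We also keep an index $h$, set to $n-1$ at the start of each call. It decreases by one when level $h$ has no active node, and it increases by one after each relabel. The call ends when $h<0$. By Lemma 5, a push from level $h$ can activate nodes only below $h$, and a relabel can activate nodes only on level $h+1$. So no active node ever lies above the index. A *phase* is a maximal period within one call during which $h$ is constant.

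**Lemma 6** *There are $O(n^2)$ phases. In each phase, each node starts at most one nonsaturating push.*

**Proof:** The index is initialized at most $n$ times and increased fewer than $n^2$ times, so it is decreased at most $2n^2$ times. Within a phase, all pushes start on level $h$ and end below it. A nonsaturating push leaves its starting node with zero excess, and that node receives no flow during the rest of the phase. □

The work outside *Settle* is $O(m)$ per iteration. With single-arc pushes, the total time is therefore $O(nm)$ plus a constant for each nonsaturating push. Lemma 6 bounds this by $O(n^3)$. The potential of Cheriyan and Mehlhorn [3] sharpens the count as follows. This sharpening is not needed for Theorem 4.

**Theorem 3** *With single-arc pushes, the algorithm Witness finds a minimal witness of an infeasible network in $O(n^2\sqrt m)$ time.*

**Proof:** By Lemma 6, there are $O(n^2\sqrt m)$ nonsaturating pushes from levels with at most $\sqrt m$ nodes. To count the others, let $\Psi$ be the sum of $|\{j\in F:d(j)\le d(i)\}|$ over the free nodes $i$ with positive excess. We have $0\le\Psi\le n^2$ at the start of each call, and a relabel or a saturating push increases $\Psi$ by at most $n$. The total decrease of $\Psi$ during the calls is thus $O(n^2m)$. A nonsaturating push decreases $\Psi$ by at least the size of its starting level. So there are $O(n^2\sqrt m)$ such pushes from levels with more than $\sqrt m$ nodes. □

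For the main theorem we use the following data structure.

**Dynamic trees** (Sleator and Tarjan [11]; see [8, Section 5] for the version with tree sizes). *A forest of rooted trees, with arcs directed toward the roots and a real value on each arc, can be maintained under these operations:*

- *link a root to a node of another tree by an arc of given value, or cut an arc;*
- *report the value of an arc, or the root or size of a node's tree;*
- *find an arc of least value on the path from a node to its root, or add a constant to all values on that path.*

*Starting from isolated nodes, any $p$ operations take $O(p\log K)$ time if no tree ever has more than $K$ nodes.*

Put $k=\lceil n^2/m\rceil$. Call a tree *small* if it has at most $k$ nodes, and *large* otherwise. During each call of *Settle* we keep a forest of current arcs, initially empty, and use it to choose the paths $P$. When the chosen node $i$ has an admissible current arc $(i,j)$, we proceed as follows.

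1. If $i$ is a root and the trees of $i$ and $j$ are both small, link $i$ to $j$.
2. Push along the path consisting of $(i,j)$ followed by the tree path from $j$ to its root.

We cut a tree arc when it is saturated, when its head is about to be relabeled, or when the call ends. The tail of an admissible arc is never relabeled, so tree arcs stay admissible and current. In particular, a root has the least label in its tree, so the two trees in step 1 are distinct. No tree has more than $2k$ nodes.

The value of a tree arc is its residual capacity. Since $r_{ij}+r_{ji}$ is constant, any residual capacity can be read with at most one forest operation. Both $r_{ij}$ and $r_{ji}$ are written back when $(i,j)$ is cut. Excesses are stored explicitly, since a push changes only two of them.

**Theorem 4** *With dynamic trees, the algorithm Witness finds a minimal witness of an infeasible network in $O(nm\log(n^2/m))$ time.*

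**Proof:** By Lemmas 4 and 5, and because there are at most $n$ calls, each arc is cut $O(n)$ times. So there are $O(nm)$ links and cuts. We claim that there are also $O(nm)$ nonsaturating pushes.

Give a node *weight* 0 if it is the root of a large tree, weight 1 if it is the root of a small tree, and weight 2 otherwise. A link or cut changes the weights of at most two nodes. We classify the nonsaturating pushes by the weight of their starting node in step 2.

*Weight zero.* At most $n/k$ nodes have weight 0 when a phase begins, and each link or cut adds at most two more. By Lemma 6, the number of these pushes is $O(n^2\cdot n/k+nm)=O(nm)$.

*Positive weight.* Such a push ends at a node of smaller weight. Indeed, every push ends at a root, and if $i$ is still the root of a small tree after step 1, then the tree of $j$ is large. Let $\Phi\ge0$ be the total weight of the free nodes with positive excess. Each push in this class empties its starting node, so it decreases $\Phi$ by at least one. On the other hand, $\Phi\le 2n$ at the start of each call. Within a call, $\Phi$ can increase only through a link, a cut, a saturating push or a nonsaturating push from a node of weight zero. There are $O(nm)$ of these events in all, and each adds at most 4. This proves the claim.

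Each push takes $O(1)$ forest operations, plus $O(1)$ for each saturated tree arc that must be found and cut. Before a relabel, the tree arcs entering the node are found by scanning its arcs, for a total of $O(nm)$ steps. The whole algorithm therefore consists of $O(nm)$ elementary steps and forest operations. It takes $O(nm\log(2k))=O(nm\log(n^2/m))$ time, and its output is a minimal witness by Theorem 2. □

## 7 Conclusion

We have reproved the theorem of Aggarwal, Hao and Orlin with the same deterministic, strongly polynomial time bound. The simplification comes from letting the preflow push procedure run on all free nodes, subject only to the rule that a lone node is not relabeled. When the rule stops a node, it exposes the cut needed for the next decision (Lemma 3). When it permits a relabel, another node stays behind, so all labels remain below $n$ (Lemma 4). The remaining analysis is the counting that a single maximum flow computation already requires.

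## References

[1] Aggarwal, C. C., R. K. Ahuja, J. Hao and J. B. Orlin. 1998. *Diagnosing infeasibilities in network flow problems.* Mathematical Programming 81, 263–280.

[2] Aggarwal, C. C., J. Hao and J. B. Orlin. 1994. *Diagnosing infeasibilities in network flow problems.* MIT Sloan School Working Paper 3696.

[3] Cheriyan, J. and K. Mehlhorn. 1999. *An analysis of the highest-level selection rule in the preflow-push max-flow algorithm.* Information Processing Letters 69, 239–242.

[4] Derigs, U. and W. Meier. 1989. *Implementing Goldberg's max-flow algorithm: a computational investigation.* Zeitschrift für Operations Research 33, 383–403.

[5] Fleischmann, H., J. Li, T. Saranurak and B. Wang. 2026. *Directed global minimum cut in almost-linear time.* arXiv:2610.10898.

[6] Gale, D. 1957. *A theorem on flows in networks.* Pacific Journal of Mathematics 7, 1073–1082.

[7] Goldberg, A. V. 1984. *Finding a maximum density subgraph.* Technical Report UCB/CSD-84-171, University of California, Berkeley.

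[8] Goldberg, A. V. and R. E. Tarjan. 1988. *A new approach to the maximum-flow problem.* Journal of the ACM 35, 921–940.

[9] Hao, J. and J. B. Orlin. 1994. *A faster algorithm for finding the minimum cut in a directed graph.* Journal of Algorithms 17, 424–446.

[10] Joormann, I., J. B. Orlin and M. E. Pfetsch. 2016. *A characterization of irreducible infeasible subsystems in flow networks.* Networks 68, 121–129.

[11] Sleator, D. D. and R. E. Tarjan. 1983. *A data structure for dynamic trees.* Journal of Computer and System Sciences 26, 362–391.

[12] Williamson, D. P. 2019. *Network Flow Algorithms.* Cambridge University Press.
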